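\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[inline]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\act}{\operatorname{act}}
\newcommand{\cur}{\operatorname{cur}}
\newcommand{\mset}[1]{\{\!\!\{#1\}\!\!\}}

\title{The Cost of Shortcutting TRIX: A Size--Depth Trade-off for\\
Double-Equivariant Models on Knowledge Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fully inductive knowledge graph models such as TRIX precompute an auxiliary graph and then update entity and relation embeddings for several rounds. We ask whether a richer auxiliary graph can replace these rounds. For every $\eps\in(0,1)$, every large $L$ and every $N\ge L^{K}$, where $K=O(\eps^{-5})$, we construct a knowledge graph of size at most $N^{1+\eps}$, relation graph included, with entity and relation queries that $L$ rounds of TRIX answer without error. Consider any deterministic double-equivariant model that fixes a set of tokens before seeing the query, labels the two query objects, and lets its tokens interact in pairs. Its Hits@1 on these queries is at most $1/L$ unless it has more than $N^{2-\eps}$ tokens or more than $L^{1-\eps}$ layers. In particular, the necessary depth can be polynomial in $N$. The bound is unconditional and allows unlimited preprocessing, arbitrary structural encodings, global attention, and unlimited width and precision. Both exponents are optimal up to $O(\eps)$.
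\end{abstract}

\section{Introduction}

A fully inductive model completes a Knowledge Graph (KG) whose entities and relations it has never seen. Identifiers mean nothing in a new domain, so such models are designed to be double-equivariant: renaming entities and relations only renames the output~\cite{gao}. A common design derives an auxiliary graph from the KG, labels the two objects of the query, and passes messages. ULTRA~\cite{ultra} does so in two stages, first among relations and then among entities. TRIX, due to Zhang et al.~\cite{trix}, strengthens both parts of the design. Its relation graph records which entities two relations share, and it alternates between entity and relation updates for $L$ rounds. In their ablation, the larger gain comes from adding the iterations.

Iterations are sequential and must be repeated for every query, while an auxiliary graph is built once. This raises three questions:
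\begin{enumerate*}[label=(\arabic*)]
\item Can a still richer auxiliary graph do the work of the iterations?
\item Can global attention or precomputed structural encodings do it?
\item If so, how large must the model be?
\end{enumerate*}
The usual depth lower bounds do not answer them. A long path can be bridged by a new edge, and a colouring that is slow to compute can be supplied as a feature. In fact, any invariant score that depends only on the candidate and \emph{one} labeled object needs no layers at all once pairwise encodings are free. With two labeled objects, one layer suffices if the model keeps an embedding for every possible query, of which there are quadratically many.

\textbf{Our approach.} We study the range between linear and quadratic size in a class that we call \emph{token models}. A token model may build any equivariant set of tokens from the KG and attach any invariant feature to each pair of tokens. Every token hears from every other in each layer. We show that, in the worst case, a token model cannot substantially shorten TRIX without becoming almost as large as the table of all queries. In our KG, about $N^2$ different computations share about $N$ intermediate results. A token that lets one computation jump ahead is useless for almost all the others, and the steps that many computations can share make slow progress.

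\textbf{Contributions.} For every $\eps\in(0,1)$, large $L$ and $N\ge L^K$, with $K=O(\eps^{-5})$:
\begin{enumerate*}[label=(\arabic*)]
\item We construct a KG of size at most $N^{1+\eps}$ on which TRIX, with $L$ rounds and width $4$, answers a family of entity and relation queries exactly, while two-stage models of any depth fail on the entity queries;
\item We prove that every token model with at most $N^{2-\eps}$ tokens and $L^{1-\eps}$ layers has Hits@1 at most $N^{-1/K}\le 1/L$ on both tasks;
\item We show that neither exponent can be improved by more than $O(\eps)$.
\end{enumerate*}
These are worst-case statements about expressive power. Token models do not include models that break symmetry, or that build new tokens after seeing the query.

\section{Related Work}

\textbf{Expressive Power of Fully Inductive Models.}
Zhang et al.~\cite{trix} compare TRIX with ULTRA by the triplets they distinguish. Huang et al.~\cite{motif} introduce MOTIF, which builds relation hypergraphs from arbitrary motifs, and study how its power depends on them. Recent alternatives use graphlets~\cite{graphlets} or reification~\cite{reification}, and Flock~\cite{flock} attains universality by being equivariant only in distribution. These works analyse particular constructions. Our lower bound covers all deterministic, equivariant, query-independent constructions of a given size at once. The view of expressive architectures as message passing on a transformed graph comes from~\cite{velickovic,jogl}.

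\textbf{Depth Lower Bounds.}
Bounds based on locality or congestion~\cite{loukas} concern message passing on the input graph. Polynomial lower bounds are known for the number of Weisfeiler--Leman iterations~\cite{furer,berkholz,grohe}, and Dawar et al.~\cite{dawar} prove depth hierarchies for symmetric algebraic circuits. There the computation is fixed before the graph is given, so the bounds do not survive arbitrary preprocessing of the graph. For transformers with adjacency tokens, Bechler-Speicher et al.~\cite{tokenization} obtain logarithmic depth bounds under complexity assumptions. To our knowledge, ours is the first polynomial depth bound for equivariant link prediction that allows global attention together with arbitrary structural encodings and almost quadratically many auxiliary tokens.

\textbf{Origins of the Techniques.}
Hiding linear forms behind the symmetries of a graph goes back to Cai, F\"urer and Immerman~\cite{cfi}. Reasoning about a gate through its stabilizer is standard for symmetric circuits~\cite{anderson}, and abelian groups are used for formula lower bounds in~\cite{rossman,he}. The closest construction is Hesse's~\cite{hesse}, a layered digraph whose diameter stays polynomial unless many shortcut edges are added. We borrow its principle that one step reveals little about a path while a long shortcut reveals almost everything. Small integer boxes inside a large modulus are familiar from Behrend~\cite{behrend}. Our setting needs a further ingredient, because a token model may add new nodes and leave the intended path. The coupled counters of Section~\ref{sec:construction} provide it.

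\section{Preliminaries}

A KG is a triple $G=(V,E,R)$ of entities $V$, relations $R$ and facts $E\subseteq V\times R\times V$. Entities and relations are called \emph{objects}. The group $\Aut(G)$ consists of the pairs of permutations of $V$ and $R$ that preserve $E$. We write $[n]=\{1,\dots,n\}$.

An entity query $(h,r,?)$ labels $o_1=h$ and $o_2=r$, and its candidates are $V$. A relation query $(h,?,t)$ labels $o_1=h$ and $o_2=t$, and its candidates are $R$. For a family of queries with one answer each, Hits@1 is the probability that the answer to a uniformly random query is ranked first, with ties broken uniformly at random.

\textbf{TRIX}~\cite{trix} keeps embeddings $X(u)$ of entities and $Z(r)$ of relations. Let $E_h[u,r]$ and $E_t[u,r]$ count the facts with relation $r$ that have $u$ as head and as tail. An entity $u$ receives the message
\begin{equation}\label{eq:entity}
\sum_{(u,r,v)\in E} Z(r)\odot X(v),
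\end{equation}
where $\odot$ is the coordinatewise product. A relation $r$ receives one message for each of the four roles $\sigma\tau\in\{hh,ht,th,tt\}$,
\begin{equation}\label{eq:relation}
\sum_{u\in V,\ r'\in R} E_\sigma[u,r]\,E_\tau[u,r']\;Z(r')\odot X(u).
\end{equation}
As in~\cite{trix}, the roles are kept separate and each round has its own weights. An update applies a ReLU network to the old embedding and the messages. For an entity query, $h$ and $r$ start at $\mathbf 1$, all other objects start at $\mathbf 0$, and each round updates entities and then relations. For a relation query, $h$ and all relations start at $\mathbf 1$, $t$ starts at $-\mathbf 1$, the other entities start at $\mathbf 0$, and each round updates relations first. Let $\alpha$ be the largest number of relations of which one entity is a head, or a tail. The relation graph then has at most $4|V|\alpha^2$ edges. Our results hold whether or not reverse relations are added for message passing. Reverse relations are never candidates.

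A \textbf{two-stage model} answers $(h,r,?)$ by first computing relation embeddings from $G$ and $r$, by any method. It then passes messages between entities along the facts of $G$, starting from embeddings that depend on the choice of $h$ only at the entity $h$. A candidate is scored from its own embedding and the relation embeddings. ULTRA has this form, as does MOTIF with any motifs and the usual labeling.

\section{Lower Bound Framework}

We first define the models and then the hard KG. We then state its properties, which together give the trade-off.

\subsection{Token Models}

\begin{definition}
A \emph{token model} on $G$ has a finite set $\Omega\supseteq V\cup R$ of tokens, on which $\Aut(G)$ acts by an extension of its action on objects. It also has a feature map $b$ on $\Omega\times\Omega$ with $b(g\omega,g\omega')=b(\omega,\omega')$ for all $g\in\Aut(G)$. On a query that labels $o_1$ and $o_2$, it computes
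\begin{align*}
\xi^{(0)}(\omega)&=\mathrm{INIT}\big(b(\omega,\omega),\,b(\omega,o_1),\,b(\omega,o_2)\big),\\
\xi^{(i+1)}(\omega)&=\mathrm{UP}^{(i)}\Big(\xi^{(i)}(\omega),\ \mset{(b(\omega,\omega'),\xi^{(i)}(\omega')):\omega'\in\Omega}\Big),
\end{align*}
and scores each candidate $\omega$ by a function of $\xi^{(\Delta)}(\omega)$. Its \emph{size} is $|\Omega|$ and its \emph{depth} is $\Delta$. The tokens and all functions are arbitrary. They may depend on $G$ and on the task, but not on the query.
\end{definition}

The required action exists for every deterministic construction that commutes with renaming. Tokens may therefore be facts, motif occurrences, tuples, subgraphs or virtual nodes. The feature $b$ may contain adjacency in any rewired graph, distances, or the entire orbit of the pair. Attention between all pairs is included in a layer. A message that reads two or more other tokens jointly is represented by a token of its own.

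For example, TRIX is a token model of depth $4L$. Its tokens are the objects, the facts and the edges of the relation graph. In one layer the facts or edges form the products in \eqref{eq:entity} or \eqref{eq:relation}, and in the next the receivers sum them.

\subsection{The Hard Knowledge Graph}\label{sec:construction}

\textbf{Parameters.} Fix $\eps\in(0,1)$ and define the constants
\[
m=\lceil 12/\eps\rceil,\quad k=m^2,\quad \kappa=k+m-1,\quad B=m\kappa,\quad D=mk+\tbinom m2,\quad K=2Dm(2m+4).
\]
Thus $K=O(\eps^{-5})$. Choose an integer $A$ such that every $\kappa\times\kappa$ Vandermonde matrix with distinct nodes in $[B]$ has absolute determinant at most $A$, and the absolute values of the entries of its adjugate sum to at most $A$. Given integers $L$ and $N\ge L^K$, put
\[
T=\lceil L^{1/k}\rceil,\qquad M=T^m,\qquad \Lambda=\Big\lfloor (L-3)\big/\tbinom{m+1}2\Big\rfloor,\qquad J=\tbinom{m+1}2\Lambda .
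\]
Let $n$ be least with $M^{mBn}\ge N$, and put $d=mBn$ and $N_0=M^d$. By Bertrand's postulate, choose a prime $q$ with $\frac12N^{1/(2Dm)}\le q\le N^{1/(2Dm)}$. Appendix~\ref{app:size} checks that there is an $L_0(\eps)$ such that, for $L\ge L_0(\eps)$,
\begin{equation}\label{eq:parameters}
T\ge\kappa B^\kappa,\qquad N_0\le N^{1+1/m},\qquad q>2A^3M^{2\kappa+1}T^k,\qquad \Lambda>2AM(L^{1-\eps}+1).
\end{equation}
We assume this from now on. In particular, $q>M^2$ and $q>T^k\ge L\ge J+3$.

\textbf{Coupled Counters.} A \emph{configuration} $\lambda$ is a vector of length $D$ over $\Z$ or $\F_q$. Its entries are \emph{digits} $z_{a,j}$, for $a\in[m]$ and $0\le j<k$, and \emph{links} $l_{aa'}=l_{a'a}$, for distinct $a,a'\in[m]$. Counter $a$ has the value $\nu_a=\sum_j z_{a,j}T^j$. Its \emph{register} lists its digits and its offsets from the adjacent links,
\[
\rho_a(\lambda)=\big(z_{a,0},\dots,z_{a,k-1},\ (l_{aa'}-\nu_a)_{a'\ne a}\big),
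\]
and has $\kappa$ entries. We encode each register by the values of a polynomial:
\[
\ell_{a,\theta}(\lambda)=\sum_{j=1}^{\kappa}\rho_a(\lambda)_j\,\theta^{j-1},\qquad\theta\in[B].
\]
Each $\ell_{a,\theta}$ is a linear form in $\lambda$ with integer coefficients.

The \emph{schedule} $0=\lambda_0,\lambda_1,\dots,\lambda_J=\lambda^*$ counts from $0$ to $\Lambda<T^k$. To pass from $\tau$ to $\tau+1$, it first increments the links, one per step. It then rewrites the digits of each counter, one counter per step, as the base-$T$ expansion of $\tau+1$. Every step changes at most two registers, and all register entries stay in $\{0,\dots,T-1\}$. In $\lambda^*$, every link equals $\Lambda$. Write $\delta_i=\lambda_i-\lambda_{i-1}$.

\textbf{Vectors.} Index $d$ coordinates by $P=[m]\times[B]\times[n]$, and put $\ell_p=\ell_{a,\theta}$ for $p=(a,\theta,\cdot)$. For $x,y\in[M]^P$ and a configuration $\lambda$, define vectors in $\F_q^{1+d}$ by
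\[
c_\lambda(y)=\big(0,(\ell_p(\lambda)\,y_p)_{p\in P}\big),\qquad f_\lambda(x,y)=(1,x)+c_\lambda(y).
\]
Let $F_i=\{f_{\lambda_i}(x,y):x,y\in[M]^P\}$ and $I_i=\{c_{\delta_i}(y):y\in[M]^P\}$.

\textbf{Entities, Relations and Facts.} We use four disjoint kinds of items.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item A \emph{state} of level $i\in\{0,\dots,J\}$ is a triple $u=(i,f,s)$ with $f\in F_i$ and $s\in\F_q$.
\item An \emph{instruction} of level $i\in[J]$ is a triple $\pi=(i,c,s)$ with $c\in I_i$ and $s\in\F_q$.
\item A \emph{transition} is a pair $e=(u,\pi)$ of a state $u=(i-1,f,s)$ and an instruction $\pi=(i,c,s')$ with $f+c\in F_i$. It leads to the state $u+\pi=(i,f+c,s+s')$.
\item A \emph{program} is a pair $w=(y,\varphi)$ with $y\in[M]^P$ and $\varphi:\F_q^D\to\F_q$ linear. Its instructions are $\pi_i(w)=(i,c_{\delta_i}(y),\varphi(\delta_i))$ for $i\in[J]$.
\end{itemize}
The entities of $G$ are the states, transitions and programs. Its relations are the instructions, a relation $\bar u$ for each state $u$, and a relation $\bar w$ for each program $w$. Its facts are
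\[
(u,\bar u,u),\qquad (e,\pi,e),\qquad (u+\pi,\bar u,e),\qquad (w,\bar w,w),\qquad (w,\pi_i(w),w),
\]
for all states $u$, transitions $e=(u,\pi)$, programs $w$ and $i\in[J]$. Apart from loops, every connected component of $G$ is a star or a single entity, and contains at most one state. Components are linked only by the relations they share.

\textbf{Queries.} Take any state $h=(0,(1,x),s)$ of level $0$ and any program $w=(y,\varphi)$. Running $w$ from $h$ gives $u_0=h$ and
\[
u_i=u_{i-1}+\pi_i(w)=\big(i,\ f_{\lambda_i}(x,y),\ s+\varphi(\lambda_i)\big).
\]
The entity query $(h,\bar w,?)$ has the answer $u_J$, and the relation query $(h,?,w)$ has the answer $\bar u_J$. We call $(x,y)$ the \emph{type} of the query. In a random query, $x,y,s,\varphi$ are independent and uniform.

\textbf{Symmetries.} The additive group $\Gamma=\F_q^{1+d}$ acts on states and instructions by $g\cdot(i,f,s)=(i,f,s+\langle g,f\rangle)$, and on transitions componentwise. It acts on programs by replacing $\varphi$ with $\lambda\mapsto\varphi(\lambda)+\langle g,c_\lambda(y)\rangle$. The relations $\bar u$ and $\bar w$ move with $u$ and $w$. Since $g(u+\pi)=gu+g\pi$ and $\pi_i(gw)=g\pi_i(w)$, each $g$ is an automorphism of $G$.

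\subsection{Properties of the Construction}

Proofs are in the appendices. We begin with the upper bound: $G$ is cheap for TRIX, and its iterative updates solve both tasks.

\begin{lemma}[The KG and its relation graph are small]\label{lem:size}
We have $|V|,|R|\ge N$ and $|R|+|E|+|V|\alpha^2\le N^{1+\eps}$.
\end{lemma}

\begin{lemma}[TRIX succeeds and two-stage models fail]\label{lem:trix}
For each task, TRIX with $L$ rounds, width $4$ and suitable weights has Hits@1 equal to $1$. Every two-stage model has Hits@1 at most $1/q$ on the entity queries.
\end{lemma}

TRIX executes one instruction per round, handing the current state to a relation and then to the next star. To see what else a model could do, fix a token model and split its tokens into $\Gamma$-orbits. As $\Gamma$ is abelian, all tokens of an orbit $O$ have the same stabilizer, and as $q$ is prime, this stabilizer is a subspace. Let $U_O$ be its orthogonal complement. Then $|U_O|=|O|$. A pair $(\lambda,\lambda')$ of configurations over $\F_q$ is a \emph{move} for the type $(x,y)$ if some $U_O$ contains both $f_\lambda(x,y)$ and $f_{\lambda'}(x,y)$.

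\begin{lemma}[One move per layer]\label{lem:move}
Suppose that no sequence of at most $\Delta+1$ moves for $(x,y)$ leads from $0$ to $\lambda^*$. Then, on every query of type $(x,y)$, all $q$ candidates in the $\Gamma$-orbit of the answer have the same embedding after $\Delta$ layers.
\end{lemma}

Moves need not follow the schedule, so we classify all of them. Call an element of $\F_q$ \emph{simple} if it equals $\beta/\gamma$ for integers with $|\beta|<M$ and $0<\gamma<M$. A pair $(\lambda,\lambda')$ \emph{holds} $(a,\theta)$ if $\ell_{a,\theta}(\lambda)=\ell_{a,\theta}(\lambda')$ and this value is simple. The pair is \emph{short} if, for some $a$, it holds $(a,\theta)$ for at least $\kappa$ values of $\theta$. Otherwise it is \emph{long}.

\begin{lemma}[Long moves serve few queries]\label{lem:long}
Let $(\lambda,\lambda')$ be long and let $U$ be a subspace of $\F_q^{1+d}$. At most $|U|\,N_0^{1/m}$ of the $N_0^2$ types satisfy $f_\lambda(x,y),f_{\lambda'}(x,y)\in U$.
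\end{lemma}

\begin{lemma}[Short moves are slow]\label{lem:short}
Every sequence of short pairs leading from $0$ to $\lambda^*$ has length at least $\Lambda/(2AM)$.
\end{lemma}

A short pair keeps one register fixed and small, so all links of that counter are close to its value. Any two counters share a link. The counters kept by two consecutive pairs must therefore show almost the same value, however the other registers change. Combining the lemmas gives our main result.

\begin{theorem}[Size--depth trade-off]\label{thm:main}
For every $\eps\in(0,1)$ there are $L_0$ and $K=O(\eps^{-5})$ with the following property. For all integers $L\ge L_0$ and $N\ge L^K$, there is a KG with $|V|,|R|\ge N$ and $|R|+|E|+|V|\alpha^2\le N^{1+\eps}$, together with a family of entity queries and a family of relation queries, such that:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item on each family, TRIX with $L$ rounds, width $4$ and suitable weights has Hits@1 equal to $1$;
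\item on each family, every token model of size at most $N^{2-\eps}$ and depth at most $L^{1-\eps}$ has Hits@1 at most $N^{-1/K}$;
\item on the entity queries, every two-stage model has Hits@1 at most $N^{-1/K}$.
\end{enumerate}
\end{theorem}

For $\eps\le\frac12$ and $N=L^K$, token models of size at most $N^{2-\eps}$ thus need depth $N^{\Omega(\eps^5)}$. The theorem also applies when $L$ is a large constant and $N$ tends to infinity.

\textbf{Optimality.} TRIX itself is a token model of size $O(N^{1+\eps})$ and depth $4L$, so the exponent of $L$ in (ii) cannot exceed $1$. The next statement shows that the size threshold cannot exceed quadratic on any KG.

\begin{proposition}[A table of queries needs one layer]\label{prop:table}
On any KG $G$, every $\Aut(G)$-invariant score on $V\times R\times V$ is computed, for either task, by a token model of depth $1$ and size $O((|V|+|R|)^2)$.
\end{proposition}

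The scores of TRIX are invariant, so one layer and $O(N^{2+2\eps})$ tokens answer all our queries.

\section{Conclusion}

We determined, up to $O(\eps)$ in the exponents, the worst-case cost of shortening TRIX within the class of token models. Reducing the depth from $L$ to $L^{1-\eps}$ can raise the number of tokens from almost linear to almost quadratic, and at quadratic size one layer is enough.

The hard graphs are highly symmetric and $L_0$ is large, so the theorem makes no prediction about the three to five rounds used on benchmarks. Equivariance is essential to it: with identifiers and unlimited preprocessing, a model could look up the answer. It does not constrain randomized models such as Flock. It remains open whether $L^{1-\eps}$ can be replaced by $\Omega(L)$, and how large the necessary depth can be as a power of $N$.

\appendix

\section{Parameters and Size}\label{app:size}

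We first check \eqref{eq:parameters}. Implicit constants here depend only on $\eps$. We have $T=\Theta(L^{1/k})$, $M=\Theta(L^{1/m})$ and $\Lambda=\Theta(L)$. The first and last inequalities follow for large $L$, since $1/m<\eps$. For the second, minimality of $n$ gives $N_0\le NM^{mB}$. Moreover $M^{mB}=O(L^B)$ is at most $L^{B+1}\le N^{1/m}$ for large $L$, because $K\ge4m^5\ge m(B+1)$. For the third, $(2\kappa+1)/m<2m+2$ shows that the right side is $O(L^{2m+3})$, while $q\ge\frac12L^{K/(2Dm)}=\frac12L^{2m+4}$.

The choice of $q$, with $N^{1/K}\ge L\ge4$, also gives
\begin{equation}\label{eq:q}
q^{2D}\le N^{1/m}\qquad\text{and}\qquad 2/q\le4N^{-(2m+4)/K}\le N^{-1/K}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
Along the schedule, $0\le\ell_p(\lambda_i)\le\kappa B^{\kappa}(T-1)<T^2$. Hence $x_p+\ell_p(\lambda_i)y_p$ is an integer in $[MT^2]$, and $|F_i|\le(MT^2)^d=N_0^{1+2/m}$. One step changes at most two registers, and each register has $d/m$ coordinates in $P$. Hence $c_{\delta_i}(y)$ depends on at most $2d/m$ entries of $y$, and $|I_i|\le N_0^{2/m}$.

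Since $J+1\le q$, there are at most $q^2N_0^{1+2/m}$ states, $q^2N_0^{2/m}$ instructions and $q^3N_0^{1+4/m}$ transitions. There are exactly $q^DN_0\ge N$ programs. Therefore
\[
N\le|V|,|R|\le3q^DN_0^{1+4/m},\qquad|E|\le4q^{D+1}N_0^{1+4/m}.
\]
A transition into a given state is determined by its instruction, so a state lies in at most $1+qN_0^{2/m}$ facts. A transition lies in two facts and a program in $J+1$. Thus $\alpha\le2qN_0^{2/m}$. Adding reverse relations at most doubles $|R|$, $|E|$ and $\alpha$. In either case, \eqref{eq:parameters} and \eqref{eq:q} give
\[
|R|+|E|+|V|\alpha^2\le62\,q^{D+2}N_0^{1+8/m}\le q^{2D}N^{(1+1/m)(1+8/m)}\le N^{1+11/m}\le N^{1+\eps}.\qedhere
\]
\end{proof}

\section{Expressive Power}

\begin{proof}[Proof of Lemma~\ref{lem:trix}]
\textbf{TRIX answers every query.} Each object carries two bits, \emph{active} and \emph{current}, in the embeddings
\[
X(v)=\big(\chi(v),\,1,\,\cur(v),\,\act(v)\big),\qquad Z(r)=\big(\chi'(r),\,\act(r),\,1,\,\cur(r)\big).
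\]
For an entity query, $\chi\equiv1$ and $\chi'$ is the indicator of $\bar w$. For a relation query, $\chi$ is the indicator of $w$ and $\chi'\equiv1$. The first round ignores its messages and writes these embeddings from the labels, with $h$ current and all other bits zero.

From then on, all messages have nonnegative integer coordinates. An update can test whether a coordinate $\mu$ is positive by computing $\mathrm{ReLU}(\mu)-\mathrm{ReLU}(\mu-1)$. In \eqref{eq:relation} we use only the role $tt$. Testing coordinate $j$ implements rule $j$ below, which overwrites one bit and preserves everything else.
\begin{enumerate}[itemsep=1pt]
\item A relation is active if and only if $w$ is one of its tails. (For an entity query, this uses that $w$ is the only tail of $\bar w$.)
\item An entity is active if and only if it is the head of a fact with an active relation.
\item A relation is current if and only if it has a current tail.
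\item An entity is current if and only if it is the head of a fact with a current relation and an active tail.
\end{enumerate}
Apply rules 1 and 2, then rules 3 and 4 alternately $J$ times each, then rule 3 once more. This sequence alternates between relation and entity updates and contains $J+2$ relation updates. If it starts in round $2$, it ends in round $J+3\le L$, for either order of updates. All other updates after the first round are the identity.

After rule 1, the active relations are $\bar w$ and the $\pi_i(w)$. After rule 2, a transition $(u,\pi)$ is active exactly when $\pi$ is an instruction of $w$, and no state is active. Suppose that $u_i$ is the only current entity. The only fact with tail $u_i$ is its loop, so rule 3 makes $\bar u_i$ the only current relation. For $i<J$, the only active tail of $\bar u_i$ is the transition $(u_i,\pi_{i+1}(w))$. Rule 4 therefore makes $u_{i+1}$ the only current entity. At the end, $u_J$ and $\bar u_J$ are the only current objects, and we use $\cur$ as the score.

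Now suppose that reverse relations are added. The reverses of active relations occur only in loops, so rule 2 has the same outcome. Rule 3 also marks reverses of some relations $\bar u$. All tails of these reverses are states, which are inactive, so rule 4 has the same outcome as well.

\textbf{Two-stage models fail.} Fix $x$ and $w$, and let $s$ vary. The $q$ states $(J,f_{\lambda^*}(x,y),\cdot)$ lie in components without a state of level $0$. Their scores therefore do not depend on $s$. The answer is uniformly distributed among them, so it is ranked first among them with probability $1/q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:table}]
Take as tokens the objects and all possible pairs $(o_1,o_2)$ of labeled objects. Let $b(\omega,\omega')$ be the $\Aut(G)$-orbit of $(\omega,\omega')$. From $b(\omega,o_1)$ and $b(\omega,o_2)$, INIT can tell whether $\omega$ is the pair of the present query, and it marks that token. In one layer, each candidate reads the value of $b$ between itself and the marked token. This value determines the orbit of the triplet, and hence its score.
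\end{proof}

\section{The Lower Bound}

\begin{proof}[Proof of Lemma~\ref{lem:move}]
Say that a function $\Phi$ on an orbit $O$ is \emph{carried by} a subspace $H\subseteq\F_q^{1+d}$ if $\Phi(g\omega)=\Phi(\omega)$ for all $g\in H^\perp$ and $\omega\in O$. We use four observations.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item Every function on $O$ is carried by $U_O$. A function carried by $\{0\}$ is constant.
\item Any function of functions carried by subspaces of $H$ is carried by $H$.
\item A function carried by both $H$ and $H'$ is carried by $H\cap H'$, since $(H\cap H')^\perp=H^\perp+H'^\perp$.
\item If $\xi$ on $O'$ is carried by $H$, so is the \emph{message from $O'$}, that is, the function $\omega\mapsto\mset{(b(\omega,\omega'),\xi(\omega')):\omega'\in O'}$ on $O$. Indeed, $g\in H^\perp$ permutes $O'$, and $(b(g\omega,g\omega'),\xi(g\omega'))=(b(\omega,\omega'),\xi(\omega'))$.
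\end{enumerate}

Fix a query of type $(x,y)$ and write $f_\lambda=f_\lambda(x,y)$. Define the subspaces $C=\{c_\lambda(y):\lambda\in\F_q^D\}$ and $W=\F_qf_0+C$. Every vector of $W\setminus C$ is a nonzero multiple of some $f_\lambda$. The object $o_1$ is fixed by $f_0^\perp$, and $o_2$ is fixed by $C^\perp$. So on each orbit, $b(\cdot,o_1)$ is carried by $\F_qf_0$, $b(\cdot,o_2)$ is carried by $C$, and $b(\omega,\omega)$ is constant. The multiset read by a layer is the union of the messages from all orbits. By (b), (d) and induction, every $\xi^{(i)}$ is carried by $W$ on every orbit.

Let $S_O=\{\lambda:f_\lambda\in U_O\}$, so that any two elements of $S_O$ form a move. Let $Q_i$ be the set of configurations reachable from $0$ by at most $i$ moves. We claim that
\[
S_O\cap Q_i=\emptyset\quad\Longrightarrow\quad\xi^{(i)}\text{ is carried by $C$ on $O$}.
\]
For $i=0$, the hypothesis says that $f_0\notin U_O$. Then $b(\cdot,o_1)$ is carried by $U_O\cap\F_qf_0=\{0\}$, and (b) gives the claim.

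Now suppose that $S_O\cap Q_{i+1}=\emptyset$. By induction, $\xi^{(i)}$ is carried by $C$ on $O$. Consider the message from an orbit $O'$. If $S_{O'}\cap Q_i=\emptyset$, it is carried by $C$, by induction and (d). Otherwise $S_{O'}\subseteq Q_{i+1}$, and so $S_O\cap S_{O'}=\emptyset$. By (a), (c) and (d), the message is carried by $U_O\cap U_{O'}\cap W$. This subspace of $W$ contains no $f_\lambda$, so it lies in $C$. Observation (b) completes the induction.

Finally, let $O$ be the orbit of the answer. It has $q$ elements, $U_O=\F_qf_{\lambda^*}$, and $\lambda^*\in S_O$. If $S_O$ met $Q_\Delta$, then $\lambda^*$ would lie in $Q_{\Delta+1}$, contrary to the hypothesis. Hence $\xi^{(\Delta)}$ is carried on $O$ by $U_O\cap C$. This is $\{0\}$, because the first coordinate is $1$ in $f_{\lambda^*}$ and $0$ throughout $C$. So $\xi^{(\Delta)}$ is constant on $O$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:long}]
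We count the possible values of $(f_\lambda,f_{\lambda'})$ in $U^2$, and then the types with a given value.

Let $j=\dim U$, and choose $j$ coordinates on which the projection of $U$ is injective. Coordinate $p\in P$ of either vector depends only on $(x_p,y_p)$, and the first coordinate is constant. There are therefore at most $M^{2j}\le q^j=|U|$ values in $U^2$.

Fix one value and a coordinate $p=(a,\theta,\cdot)$. We then know $x_p+\ell_p(\lambda)y_p$ and $x_p+\ell_p(\lambda')y_p$ in $\F_q$. There are three cases.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item If $\ell_p(\lambda)\ne\ell_p(\lambda')$, the two numbers determine $(x_p,y_p)$.
\item If the coefficients agree and are not simple, they again determine $(x_p,y_p)$. A second solution $(x_p',y_p')$ would have $y_p'\ne y_p$ and make $\ell_p(\lambda)=(x_p'-x_p)/(y_p-y_p')$ simple.
\item Otherwise the pair holds $(a,\theta)$. There are at most $M$ solutions, since $y_p$ determines $x_p$.
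\end{itemize}
For a long pair, the last case occurs at no more than $m\kappa n=d/m$ coordinates. Each value thus comes from at most $M^{d/m}=N_0^{1/m}$ types.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
Call a rational number \emph{bounded} if it has absolute value at most $AMT^k$ and a positive denominator at most $AM^\kappa$. By \eqref{eq:parameters}, it can be reduced modulo $q$. Two bounded rationals with the same reduction are equal: clearing denominators in their difference gives a multiple of $q$ of absolute value at most $2AMT^k(AM^\kappa)^2<q$. The integers $0$ and $\Lambda$ are bounded and distinct, so $\lambda^*\ne0$ over $\F_q$.

Let $0=\mu_0,\mu_1,\dots,\mu_j=\lambda^*$ be configurations over $\F_q$ in which all consecutive pairs are short. For each $i\in[j]$, choose a counter $a_i$ and $\kappa$ nodes $\theta$ such that $(\mu_{i-1},\mu_i)$ holds $(a_i,\theta)$. Represent the $\kappa$ simple values by fractions as in the definition, and solve the corresponding Vandermonde system over $\mathbb Q$. By the choice of $A$, the solution $\tilde\rho_i\in\mathbb Q^\kappa$ has entries of absolute value at most $AM$, with a common denominator at most $AM^\kappa$. The determinant is nonzero modulo $q$, so the system has a unique solution over $\F_q$. Hence $\tilde\rho_i$ reduces to both $\rho_{a_i}(\mu_{i-1})$ and $\rho_{a_i}(\mu_i)$.

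Let $\tilde\nu_i$ be the rational counter value obtained from the $k$ digit entries of $\tilde\rho_i$. For $a\ne a_i$, let $\tilde l_{i,a}$ be $\tilde\nu_i$ plus the offset entry for $a$. Then:
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item $|\tilde l_{i,a}-\tilde\nu_i|\le AM$;
\item $\tilde l_{i,a}$ is bounded, since $1+(1+T+\dots+T^{k-1})\le T^k$;
\item $\tilde l_{i,a}$ reduces to the link $l_{a_ia}$ of both $\mu_{i-1}$ and $\mu_i$.
\end{itemize}
For $i<j$, some link is adjacent to both $a_i$ and $a_{i+1}$. If they differ, take the link between them, and otherwise take any link of $a_i$. Its value in $\mu_i$ has one bounded lift within $AM$ of $\tilde\nu_i$, and one within $AM$ of $\tilde\nu_{i+1}$. These lifts are equal, so $|\tilde\nu_{i+1}-\tilde\nu_i|\le2AM$. All links equal $0$ in $\mu_0$ and $\Lambda$ in $\mu_j$, so the same argument gives $|\tilde\nu_1|\le AM$ and $|\tilde\nu_j-\Lambda|\le AM$. Adding these inequalities gives $\Lambda\le2AMj$.
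\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:size} and~\ref{lem:trix}, together with \eqref{eq:q}, give the size bounds, (i) and (iii). For (ii), fix a task and a token model with $|\Omega|\le N^{2-\eps}$ and $\Delta\le L^{1-\eps}$. Call a type \emph{exceptional} if some long pair is a move for it. There are $q^{2D}$ pairs of configurations, and $\sum_O|U_O|=|\Omega|$. By Lemma~\ref{lem:long}, \eqref{eq:q} and $N_0\ge N$, the fraction of exceptional types is at most
\[
q^{2D}\,|\Omega|\,N_0^{1/m-2}\le N^{2/m-\eps}\le N^{-10/m}\le1/q.
\]
For every other type, all moves are short. By Lemma~\ref{lem:short} and \eqref{eq:parameters}, reaching $\lambda^*$ from $0$ then takes more than $L^{1-\eps}+1\ge\Delta+1$ moves. By Lemma~\ref{lem:move}, the answer ties with $q-1$ other candidates, so it is ranked first with probability at most $1/q$. The type of a random query is uniform, and therefore Hits@1 is at most $2/q\le N^{-1/K}$.
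\end{proof}

\end{document}
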